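# Recovering three-dimensional objects from one uncoded diffraction pattern via PhaseLift

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseLift is known to be exact for random sensing vectors and for Fourier measurements taken through masks. We show that in dimension $d\ge3$ no mask is needed, provided that the convex hull of the support is known and the Fourier transform vanishes somewhere. The data are noiseless magnitudes, oversampled by a factor of two along each axis. For almost every such complex object, the feasible set is the desired rank-one matrix or, if the hull is centrally symmetric, the segment joining it to the matrix of the twin image. The same holds for real objects if the hull contains a voxel together with its nearest neighbours. Every local maximizer of the leading eigenvalue is then an exact solution.

A zero exists, with probability tending to one as the hull is dilated, for every bounded object under an i.i.d. perturbation from a fixed density of finite variance. We also obtain error estimates for the least singular vectors and for noisy data, with constants depending on the object. In two dimensions the recovery theorem is false.

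## 1 Introduction

Coherent diffraction imaging records the modulus of the Fourier transform of a compactly supported object. For an array $x$ indexed by a finite set $S\subset\mathbf Z^d$, the data are
$$b_\theta=\Big|\sum_{t\in S}x_te^{it\cdot\theta}\Big|,$$
with $\theta$ on an oversampled grid. They are unchanged by a global phase, by a translation, and by conjugate inversion, which produces the twin image. For $d\ge2$, almost every object has no other ambiguity [3, 15]. In principle it can be found by separating the complex zero sheets of the intensity [19].

PhaseLift [5] replaces the unknown $xx^*$ by a positive semidefinite matrix, which makes the problem convex. Its guarantees for Fourier data rely on a modified experiment. For $n$ unknowns, Candès, Li and Soltanolkotabi [4] use $O(\log^4n)$ random masks without oversampling. This was reduced to $O(\log^2n)$ in [13] and recently to $O(\log n)$ in [16]. Other semidefinite methods use two or three designed masks [18] or an added reference impulse [17].

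Chen and Hung [7] proposed to maximize the leading eigenvalue over the PhaseLift feasible set. They also related solvability to the presence of sensing vectors nearly orthogonal to the signal. They observed that $n-1$ independent sensing vectors orthogonal to $x$ make PhaseLift exact. For real Gaussian matrices, they bounded the distance from $x$ to the least singular vector of the rows with the smallest measurements. They left the Fourier matrix as future work. The complex Gaussian case is treated in [6], where the corresponding estimate is stated to be open even for coded diffraction patterns.

Here we show that the plain Fourier matrix supplies the orthogonal sensing vectors itself when $d\ge3$. Oversampled data determine the intensity at every frequency, including the *dark points* where it vanishes. In three dimensions these points form curves [21]. We prove that, for a generic object, any arc of such a curve already gives all the orthogonal vectors needed. To our knowledge, this is the first exact recovery theorem for PhaseLift from a single pattern of a typical object with neither mask nor reference.

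Several ingredients have a history. Isolated zeros of two-dimensional patterns were used algorithmically in [8, 22]. Curtis and Oppenheim [11] used irreducibility to show that zero crossings determine a real-valued signal. The fact that the real zeros of a sum of squares restrict its Gram matrices is classical [9].

The rest of this section states the main results. Section 2 proves them and gives the error estimates. Section 3 shows that the assumptions on dark points and on the dimension cannot be dropped. Two algebraic propositions are proved in the appendix.

### 1.1 Notation

Let $P\subset\mathbf R^d$ be a convex polytope with integer vertices and nonempty interior, contained in a translate of $[0,m]^d$ with $m$ an integer. It is the known convex hull of the support. Put $S=P\cap\mathbf Z^d$ and $n=|S|$. The points of $S$ are called voxels. The unknown is $x\in\mathbf F^S$, where $\mathbf F=\mathbf R$ or $\mathbf C$.

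For $y\in\mathbf C^S$ define the Laurent polynomial $f_y(z)=\sum_ty_tz^t$, and write $f=f_x$. For $g=\sum g_tz^t$, put $g^\#=\sum\bar g_tz^{-t}$. Thus $g^\#=\bar g$ at the points $z=e^{i\theta}$, $\theta\in\mathbf T^d=(\mathbf R/2\pi\mathbf Z)^d$.

The sensing vector $a_\theta=(e^{-it\cdot\theta})_{t\in S}$ satisfies $a_\theta^*y=f_y(e^{i\theta})$. The set of dark points is
$$D=\{\theta\in\mathbf T^d:\ a_\theta^*x=0\}.$$

We call $P$ *symmetric* if $P=c-P$ for some $c$, which is then unique and lies in $\mathbf Z^d$. In this case the twin $\tilde x_t=\bar x_{c-t}$ belongs to $\mathbf F^S$, and $f_{\tilde x}=z^cf^\#$. Put
$$\mathcal N=\begin{cases}\operatorname{span}_{\mathbf C}\{x,\tilde x\}&\text{if $P$ is symmetric,}\\ \operatorname{span}_{\mathbf C}\{x\}&\text{otherwise.}\end{cases}$$

### 1.2 Ratio $N/n$

Let $\Theta\subset\mathbf T^d$ be the uniform grid with $q\ge2m+1$ points on each axis, and let $N=q^d$. Let $A$ be the matrix with rows $a_\theta^*$, $\theta\in\Theta$. Then $N^{-1/2}A$ has orthonormal columns and rows of equal norm, so it is standardized in the sense of [7]. For a three-dimensional cube and $q=2m+1$, we have $N/n<8$.

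Dark points need not lie on the grid. The following proposition makes them available nonetheless.

**Proposition 1.1.** *Let $X$ be Hermitian and put $e(\theta)=a_\theta^*Xa_\theta-|a_\theta^*x|^2$. If $|e|\le\varepsilon$ on $\Theta$, then $|e|\le\sqrt N\varepsilon$ on $\mathbf T^d$ and $|\operatorname{tr}X-\|x\|^2|\le\varepsilon$.*

*Proof.* The frequencies of $e$ lie in $\{-m,\dots,m\}^d$, so they are distinct modulo $q$. By the discrete Parseval identity, the coefficient vector of $e$ has norm at most $\varepsilon$. It has at most $N$ entries, and the constant coefficient is $\operatorname{tr}X-\|x\|^2$. ∎

### 1.3 PhaseLift

The feasible set consists of the Hermitian matrices
$$\mathcal F(x)=\{X\succeq0:\ a_\theta^*Xa_\theta=b_\theta^2\ \text{ for all }\theta\in\Theta\}.$$

Call $T\subset S$ *admissible* if it contains the vertices of $P$ and, when $\mathbf F=\mathbf R$, also some voxel together with its $2d$ nearest neighbours. Only the values on $T$ need to be generic.

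**Theorem 1.2.** *Let $d\ge3$ and let $T$ be admissible. Fix arbitrary values of $x$ outside $T$. For Lebesgue almost every choice of the values on $T$, the following holds. If $D\neq\emptyset$, then*
$$\mathcal F(x)=\begin{cases}\{\alpha xx^*+(1-\alpha)\tilde x\tilde x^*:\ 0\le\alpha\le1\}&\text{if $P$ is symmetric,}\\ \{xx^*\}&\text{otherwise.}\end{cases}\tag{1.1}$$

In the symmetric case, no convex set containing both exact solutions is smaller than this segment. For a complex object in a three-dimensional box, $T$ may consist of the eight corners. The object may vanish on any part of $S\setminus T$, and that part need not be known.

The next theorem shows that the condition $D\ne\emptyset$ is typical.

**Theorem 1.3.** *Let $d\ge3$ and $P=\ell P_1$, where $P_1$ is a fixed lattice polytope with nonempty interior and $\ell\in\mathbf N$. Let $x_t=x_t^0+\xi_t$. Here $x^0\in\mathbf F^S$ is any deterministic object with $\|x^0\|^2\le C_0n$ for a fixed $C_0$. The $\xi_t$ are i.i.d., with a fixed density on $\mathbf F$ of mean zero and finite variance. Then $D\ne\emptyset$ and (1.1) holds, with probability tending to one as $\ell\to\infty$.*

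For instance, the theorem covers nonnegative objects with independent voxels uniform on $[0,1]$.

### 1.4 Maximizing the leading eigenvalue

Let $\sigma_1(X)$ be the largest eigenvalue of $X$. For general frames, $\sigma_1$ can have local maximizers of higher rank on the feasible set [7, Section 1.5]. This does not happen here.

**Proposition 1.4.** *If (1.1) holds, every local maximizer of $\sigma_1$ on $\mathcal F(x)$ is $xx^*$ or, in the symmetric case, $\tilde x\tilde x^*$.*

*Proof.* We may assume that $\mathcal F(x)$ is a nondegenerate segment and $\|x\|=1$. Then $\kappa=|x^*\tilde x|<1$, and along the segment
$$\sigma_1=\tfrac12\Big(1+\sqrt{1-4\alpha(1-\alpha)(1-\kappa^2)}\Big).$$
This function decreases strictly on $[0,\frac12]$ and increases strictly on $[\frac12,1]$. ∎

**Remark 1.5.** A linear objective also selects an endpoint. For a vertex $t$ of a symmetric $P$, almost every object has $|x_t|\ne|x_{c-t}|$. Under (1.1), maximizing $X_{tt}$ over $\mathcal F(x)$ is then a semidefinite program whose unique solution is $xx^*$ or $\tilde x\tilde x^*$.

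## 2 Orthogonal sensing vectors

### 2.1 Recoverability

The dark points are the points on the unit torus of the complex variety
$$Z=\{z\in(\mathbf C^\times)^d:\ f(z)=f^\#(z)=0\}.$$
For a Laurent polynomial $g$ and $w\in\mathbf Z^d\setminus\{0\}$, let $g_w$ be the sum of the terms of $g$ whose exponents minimize $w\cdot t$. We call $x$ *regular* if it satisfies three conditions.

- **(R1)** $x_t\ne0$ at every vertex $t$ of $P$.
- **(R2)** The differentials $df$ and $df^\#$ are linearly independent at every point of $Z$.
- **(R3)** For every $w\neq 0$, the Laurent polynomials $f_w$ and $(f^\#)_w$ are coprime.

If $x$ is regular and $P$ is symmetric, then $x$ and $\tilde x$ are linearly independent. Otherwise $f_w$ would divide $(f^\#)_w$ for every $w$. When $w$ exposes a facet, (R1) shows that $f_w$ is not a monomial, and this contradicts (R3).

The next two propositions are proved in the appendix.

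**Proposition 2.1.** *Let $d\ge2$, let $T$ be admissible, and fix $x$ outside $T$. For almost every choice of the values on $T$, the object $x$ is regular and, if $d\ge3$, the variety $Z$ is irreducible.*

**Proposition 2.2.** *Let $d\ge2$, let $x$ be regular, and let $g$ be a Laurent polynomial vanishing on $Z$.*

*(a) If $g=f_y$ with $y\in\mathbf C^S$, then $y\in\mathcal N$.*

*(b) If the exponents of $g$ lie in $P-P$, then $g=ff_u^\#+f^\#f_v$ for some $u,v\in\mathbf C^S$.*

We can now identify the null space of the sensing vectors at the dark points.

**Theorem 2.3.** *Let $d\ge3$, let $x$ be regular, and let $Z$ be irreducible. For every nonempty relatively open subset $D'\subset D$,*
$$\{y\in\mathbf C^S:\ a_\theta^*y=0\ \text{ for all }\theta\in D'\}=\mathcal N.$$

*Proof.* Clearly $\mathcal N$ lies in the left side. Conversely, let $y$ lie in the left side and fix $\theta_0\in D'$. Use the local coordinates $z=e^{i\theta}$, $\theta\in\mathbf C^d$, and put
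$$F_1=\tfrac12(f+f^\#),\qquad F_2=\tfrac1{2i}(f-f^\#).$$
These holomorphic functions are real for real $\theta$. By (R2), their differentials at $\theta_0$ are independent.

Reorder the coordinates and apply the implicit function theorem, in its complex and its real form. Near $\theta_0$, the variety $Z$ is the graph $\{(s,\psi(s))\}$ of a holomorphic map $\psi$ on a polydisc in $\mathbf C^{d-2}$ with real centre, and $\psi(s)$ is real for real $s$. After shrinking the polydisc, the real points of this graph lie in $D'$.

The holomorphic function $s\mapsto f_y(e^{i(s,\psi(s))})$ vanishes for real $s$, and hence on the whole polydisc. Thus $f_y$ vanishes on a nonempty open subset of $Z$. Since $Z$ is irreducible, $f_y$ vanishes on $Z$. Proposition 2.2(a) gives $y\in\mathcal N$. ∎

*Proof of Theorem 1.2.* By Proposition 2.1 we may assume that $x$ is regular and $Z$ is irreducible. The right side of (1.1) is clearly feasible.

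Let $X\in\mathcal F(x)$. Proposition 1.1 with $\varepsilon=0$ gives $a_\theta^*Xa_\theta=0$ for every $\theta\in D$. Since $X\succeq0$, it follows that $a_\theta^*X=0$. By Theorem 2.3, the range of $X$ lies in $\mathcal N$.

If $P$ is not symmetric, then $X$ is a multiple of $xx^*$, and its trace shows that $X=xx^*$.

If $P$ is symmetric, write
$$X=\alpha xx^*+\beta\tilde x\tilde x^*+\gamma x\tilde x^*+\bar\gamma\tilde xx^*,\qquad\alpha,\beta\ge0.\tag{2.1}$$
Outside $D$, the function $\omega(\theta)=a_\theta^*x/a_\theta^*\tilde x$ is continuous and has modulus one, and
$$a_\theta^*Xa_\theta-|a_\theta^*x|^2=|a_\theta^*x|^2\big(\alpha+\beta-1+2\operatorname{Re}(\gamma\omega(\theta))\big).\tag{2.2}$$
The left side vanishes identically. If $\gamma\ne0$, then $\omega$ takes at most two values, so it is constant on some open set. This makes $x$ proportional to $\tilde x$, contrary to regularity. Hence $\gamma=0$ and $\alpha+\beta=1$. ∎

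**Remark 2.4.** Theorem 2.3 uses only the location of an arbitrarily small piece of the dark set. The space $\mathcal N$ is therefore determined even when part of the pattern is hidden, as long as such a piece is observed exactly. The intensities elsewhere serve only to solve the $2\times2$ problem (2.1).

### 2.2 The least singular vectors

In this subsection, $d\ge3$, $x$ is regular, $Z$ is irreducible and $D\ne\emptyset$. Let $r=\dim\mathcal N\in\{1,2\}$.

By (R2), zero is a regular value of the map $\theta\mapsto a_\theta^*x\in\mathbf R^2$. Thus $D$ is a compact manifold of dimension $d-2$. Consider the set $D_\delta=\{\theta:|a_\theta^*x|\le\delta\}$. By the coarea formula, its volume is $(c_0+o(1))\delta^2$ as $\delta\to0$, with $c_0>0$. Moreover, the uniform distribution on $D_\delta$ converges weakly to a probability measure $\nu$ with positive density on $D$. Put
$$Y=\int a_\theta a_\theta^*\,d\nu(\theta).$$
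Theorem 2.3 gives $\ker Y=\mathcal N$. Let $\lambda>0$ be the least positive eigenvalue of $Y$.

As in [7], let $I=\{\theta\in\Theta:b_\theta\le\delta\}$ and $N_I=|I|$, and let $A_I$ consist of the corresponding rows of $A$. The following is a Fourier counterpart of the estimate in [7, Section 2.3]. It requires a sufficiently fine grid.

**Proposition 2.5.** *Let $V$ be spanned by the right singular vectors of $A_I$ belonging to its $r$ least singular values. For all sufficiently small $\delta>0$ and all $q\ge q_0(x,\delta)$,*
$$\operatorname{dist}(x,V)\le\delta\sqrt{2/\lambda}\le C(x)\sqrt{N_I/N}.$$
*In the symmetric case, the same bound holds for $\tilde x$.*

*Proof.* Put $M=N_I^{-1}A_I^*A_I$. The boundary of $D_\delta$ has measure zero. Hence, as $q\to\infty$, the matrix $M$ tends to the average of $a_\theta a_\theta^*$ over $D_\delta$, and $N_I/N$ tends to the relative volume of $D_\delta$. For small $\delta$ and then large $q$, we obtain
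$$\|M-Y\|\le\lambda/2,\qquad N_I/N\ge\tfrac12(2\pi)^{-d}c_0\delta^2.$$
By Weyl's inequality, the eigenvalues of $M$ on $V^\perp$ are at least $\lambda/2$. Therefore
$$\tfrac\lambda2\operatorname{dist}(x,V)^2\le x^*Mx\le\delta^2.$$
The twin has the same magnitudes, so the same argument applies to it. ∎

**Remark 2.6.** Rank two is needed in the symmetric case. We have $\|A_I\tilde y\|=\|A_Iy\|$ for every $y$. If the least singular value is simple, its singular vector is thus proportional to its own twin. Such vectors cannot converge to the line through a regular $x$.

The matrix $Y$ also controls the effect of noise, on any grid with $q\ge2m+1$.

**Proposition 2.7.** *Let $0\le\varepsilon\le1$. If $X\succeq0$ satisfies $|a_\theta^*Xa_\theta-b_\theta^2|\le\varepsilon$ on $\Theta$, then its Frobenius distance from the set (1.1) is at most $C(x,q)\sqrt\varepsilon$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal N$, and let $\Pi^\perp$ be the complementary projector. Proposition 1.1 gives
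$$\lambda\|\Pi^\perp X^{1/2}\|_F^2\le\operatorname{tr}(YX)\le\sqrt N\varepsilon,\qquad\|X^{1/2}\|_F^2\le\|x\|^2+1.$$
Hence $\|X-\Pi X\Pi\|_F=O(\sqrt\varepsilon)$, and $\Pi X\Pi$ fits the data up to $O(\sqrt\varepsilon)$.

If $r=1$, comparing traces completes the proof. If $r=2$, write $\Pi X\Pi$ in the form (2.1). The proof of Theorem 1.2 shows that the real linear map from $(\alpha+\beta-1,\gamma)$ to the function (2.2) is injective. Thus $\alpha+\beta-1$ and $\gamma$ are $O(\sqrt\varepsilon)$. Since $\alpha,\beta\ge0$, the claim follows. ∎

### 2.3 Random objects

*Proof of Theorem 1.3.* For large $\ell$ the set $T=S$ is admissible, and $x$ has a density. By Theorem 1.2, it suffices to show that $\mathbb P(D\ne\emptyset)\to1$. Rescale so that $\mathbb E|\xi_t|^2=1$.

We examine the transform in several small random windows. Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbf T^d$, and independent of $\xi$. Let $B$ be the closed unit disc in $\mathbf R^2\times\{0\}\subset\mathbf R^d$. For $s\in B$, define
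$$G_j(s)=n^{-1/2}\sum_t\xi_te^{it\cdot(\theta_j+s/\ell)},\qquad H_j(s)=n^{-1/2}\sum_tx_t^0e^{it\cdot(\theta_j+s/\ell)}.$$
A zero of $G_j+H_j$ gives a dark point.

The vectors $t/\ell$ are bounded. By Parseval's identity in $\theta_j$, each derivative of $G_j$ or $H_j$ has second moment bounded uniformly in $\ell$ and $s$. By the compact Sobolev embedding, their laws are tight in $C^1(B)$. From any sequence $\ell\to\infty$, choose a subsequence along which $H_1$ converges in law to some $H$.

Fix $k$ and condition on $\theta_1,\dots,\theta_k$. The covariance of each $G_j$ is a Riemann sum:
$$n^{-1}\sum_te^{it\cdot(s-s')/\ell}\longrightarrow\frac1{\operatorname{vol}P_1}\int_{P_1}e^{i\tau\cdot(s-s')}\,d\tau.\tag{2.3}$$
The other conditional second moments are those of $G_j(s)\overline{G_{j'}(s')}$ for $j\ne j'$, and of $G_j(s)G_{j'}(s')$ for all $j,j'$. Each is $n^{-1}$ times a sum of $n$ distinct characters of $(\theta_1,\dots,\theta_k)$, with coefficients of modulus at most one. Its mean square is therefore at most $1/n$.

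Lindeberg's condition holds uniformly in the $\theta_j$. Hence the conditional finite-dimensional characteristic functions of $(G_1,\dots,G_k)$ converge in probability. Their limit is that of $k$ independent copies of the circular Gaussian field $G$ with covariance (2.3). This limit is deterministic, and $H_j$ depends only on $\theta_j$. It follows that $(G_j+H_j)_{j\le k}$ converges in law to $k$ independent copies of $G+H$, with $G$ independent of $H$.

Let $\mathcal O\subset C^1(B)$ be the set of functions having an interior zero at which the derivative $\mathbf R^2\to\mathbf C$ is invertible. This set is open. We claim that
$$p:=\mathbb P(G+H\in\mathcal O)>0.$$
The functions $1,\tau_1,\tau_2$ are linearly independent on $P_1$, so $\eta=(G(0),\partial_1G(0),\partial_2G(0))$ has a positive density on $\mathbf C^3$. Gaussian regression gives $G=\sum_i\eta_i\phi_i+G'$, with $\phi_i$ deterministic and $G'$ independent of $\eta$. Given $G'$ and $H$, some value of $\eta$ makes $G+H$ vanish at $0$ with invertible derivative. All nearby values of $\eta$ also give functions in $\mathcal O$. This proves the claim.

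By the portmanteau theorem, along the subsequence,
$$\liminf\mathbb P(D\ne\emptyset)\ge1-(1-p)^k.$$
Neither $p$ nor the subsequence depends on $k$. Letting $k\to\infty$ completes the proof. ∎

For Gaussian cubes there is an explicit bound.

**Proposition 2.8.** *Let $d\ge3$ and $P=[0,m]^d$ with $m$ odd. If $x$ has i.i.d. standard complex Gaussian entries, then (1.1) fails with probability at most $2^{1-(m+1)^{d-1}}$.*

*Proof.* For $\theta'\in\mathbf T^{d-1}$, let $k(\theta')$ be the number of roots of $z_1\mapsto f(z_1,e^{i\theta'})$ in the unit disc. If $D=\emptyset$, the argument principle shows that $k$ is constant.

At the $(m+1)^{d-1}$ frequencies $\theta'\in\frac{2\pi}{m+1}\mathbf Z^{d-1}$, these polynomials are independent and have i.i.d. Gaussian coefficients. Reversing the coefficients shows that $k$ and $m-k$ have the same law. As $m$ is odd, no value of $k$ has probability above $1/2$. The probability that all these counts agree is thus at most $2^{1-(m+1)^{d-1}}$. Now apply Theorem 1.2. ∎

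For an $8\times8\times8$ array, the bound is $2^{-63}$.

## 3 Failure cases

### 3.1 Patterns without dark points

Fix a voxel $t$, and let $e_t$ be the corresponding unit vector. The matrices $e_te_t^*$ and $n^{-1}\mathrm{Id}$ both give the constant intensity $1$. For every $x$ sufficiently close to $e_t$, the matrix
$$n^{-1}\mathrm{Id}+xx^*-e_te_t^*$$
is therefore feasible and positive definite. So (1.1) fails on an open set of objects, and the condition $D\ne\emptyset$ cannot be removed.

### 3.2 Two-dimensional images

For $d=2$ the variety $Z$ of a regular image is finite, and vanishing at one of its points does not force vanishing at the others. A shortage of dark points then causes failure.

**Theorem 3.1.** *Let $P=[0,m]^2$. For almost every $x\in\mathbf C^S$ with fewer than $4m-2$ dark points, $\mathcal F(x)$ contains a matrix of rank at least three.*

The count of real and conjugate points below is in the spirit of [1]. The passage from a first-order deformation to failure at generic points has a counterpart in rigidity theory [12].

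*Proof.* Let $x$ be regular, with $K<4m-2$ dark points. By (R2) and Bézout's theorem on $\mathbf P^1\times\mathbf P^1$, we have $|Z|\le2m^2$. The involution $z\mapsto1/\bar z$ preserves $Z$, and its fixed points in $Z$ are the dark points. Let $Z_+$ contain one point from each orbit. Then
$$|Z_+|\le m^2+K/2<m^2+2m-1=n-2.$$
Hence there is $y\notin\mathcal N$ such that $f_y$ vanishes on $Z_+$.

Since $f_y^\#(z)=\overline{f_y(1/\bar z)}$, the product $g=f_yf_y^\#$ vanishes on all of $Z$. Apply Proposition 2.2(b), and average the resulting identity with its image under $\#$. As $g^\#=g$, we obtain $v\in\mathbf C^S$ with
$$f_yf_y^\#=ff_v^\#+f^\#f_v.$$
On the unit torus this gives
$$|f_{x+sv}|^2=|f|^2+s|f_y|^2+s^2|f_v|^2\qquad(s>0).$$
Consequently
$$\tfrac12xx^*+\tfrac12\tilde x\tilde x^*+s\,yy^*+s^2vv^*\in\mathcal F(x+sv),$$
and this matrix has rank at least three.

Let $\mathcal B$ be the set of images admitting a feasible matrix of rank at least three. It is semialgebraic by the Tarski–Seidenberg theorem. Letting $s\to0$ shows that $x\in\overline{\mathcal B}$. For a nonempty semialgebraic set, $\dim(\overline{\mathcal B}\setminus\mathcal B)<\dim\mathcal B$ [2, Proposition 2.8.13], so $\overline{\mathcal B}\setminus\mathcal B$ has measure zero. Almost every image is regular by Proposition 2.1, and the theorem follows. ∎

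The polynomial $1+z_1+z_2$ has exactly two zeros on the unit torus, both nondegenerate. The same is true of all its small perturbations. For $m\ge2$ we thus have an open set of images with dark points on which (1.1) fails almost everywhere. Theorem 1.2 is therefore false for $d=2$.

### 3.3 Conclusions

In three or more dimensions, a generic object with a known convex hull and at least one dark point is recovered by PhaseLift from its plain oversampled Fourier magnitudes. At most the twin segment remains, and maximizing the leading eigenvalue selects an endpoint. The same dark points give an error estimate for the least singular vectors of the Fourier matrix.

We have not bounded $\lambda$ from below in terms of $n$. Propositions 2.5 and 2.7 hold for each object separately, and they imply neither a noise tolerance uniform in $n$ nor a running time. We also leave open whether PhaseLift can be exact for an open set of three-dimensional objects without dark points. Finally, Theorem 3.1 does not cover two-dimensional images with $4m-2$ or more dark points.

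## A Algebraic properties of the dark set

We use three standard results.

- **Bertini's theorem** [20, Theorem 3.3.1]. Let $\varphi_0,\dots,\varphi_k$ be regular functions without a common zero on an irreducible complex variety. If the induced map to $\mathbf P^k$ has image of dimension at least two, then the zero set of a generic linear combination is irreducible.
- **Constructibility** [14, Theorem 9.7.7]. For a morphism of complex varieties, the points with irreducible fibre form a constructible set.
- **Toric vanishing** [10, Theorem 9.2.7]. Let $L$ be a globally generated line bundle with polytope $Q$ on a complete toric variety. Then $H^p(L^{-1})=0$ for $p\ne\dim Q$.

*Proof of Proposition 2.1.* All the conditions involved define semialgebraic sets of objects, so Fubini's theorem applies to them. Condition (R1) holds almost everywhere because $T$ contains the vertices.

For (R3), only finitely many pairs of faces occur. The polynomials $f_w$ and $(f^\#)_w$ involve the values of $x$ on two opposite faces of $P$, and these faces are disjoint. Choose a vertex $t$ of the first face and fix all values except $x_t$. An irreducible factor of $(f^\#)_w$ divides $f_w$ for at most one value of $x_t$, since otherwise it would divide the unit $z^t$. Thus (R3) holds almost everywhere.

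It remains to prove (R2) and irreducibility. In both the complex and the real case, we write the equations of $Z$ on a Zariski open set $U\subset(\mathbf C^\times)^d$ as
$$\varphi_0+\sum_{i\ge1}u_i\varphi_i=0,\qquad\psi_0+\sum_{j\ge1}v_j\psi_j=0.\tag{A.1}$$
The functions will have the following properties:

- the $\varphi_i$, $i\ge1$, have no common zero on $U$, and their projective image has dimension at least $d-1$;
- the $\psi_j$, $j\ge1$, have no common zero on $U$, and their projective map has finite fibres.

The left sides of (A.1) then define a submersion in $(z,u,v)$. By the algebraic form of Sard's theorem, for $(u,v)$ in a nonempty Zariski open set, the two differentials in $z$ are independent at all solutions.

Suppose $d\ge3$. By Bertini's theorem, for generic $u$ the first equation defines an irreducible hypersurface. Its image under the second projective map has dimension $d-1\ge2$. Applying Bertini's theorem again, the solution set of (A.1) is irreducible for generic $v$. The pairs $(u,v)$ with irreducible solution set are thus Zariski dense. By constructibility, they contain a nonempty Zariski open set.

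*Complex objects.* Take $U=(\mathbf C^\times)^d$ and the equations $f=0$, $f^\#=0$. The $\varphi_i$ are the monomials $z^t$ and the $\psi_j$ are the monomials $z^{-t}$, for $t\in T$. Both projective maps have finite fibres, because $T$ affinely spans $\mathbf R^d$. The actual parameters satisfy $v=\bar u$, and a nonzero polynomial in $(u,\bar u)$ vanishes only on a null set.

*Real objects.* Translate so that $T$ contains $0$ and its neighbours $\pm\epsilon_1,\dots,\pm\epsilon_d$. Fix all other values of $x$. Then
$$f-f^\#=\varphi_0+\sum_{j=1}^d(x_{\epsilon_j}-x_{-\epsilon_j})(z_j-z_j^{-1}),$$
$$f+f^\#=\psi_0+2x_0+\sum_{j=1}^d(x_{\epsilon_j}+x_{-\epsilon_j})(z_j+z_j^{-1}).$$
The $2d+1$ coefficients shown are independent real parameters.

Take $U=(\mathbf C^\times)^d\setminus\{\pm1\}^d$. The functions $z_j-z_j^{-1}$ have no common zero on $U$, and they map $U$ onto $\mathbf P^{d-1}$. The functions $1$ and $z_j+z_j^{-1}$ define a map with finite fibres. For generic parameters, $f+f^\#$ does not vanish on $\{\pm1\}^d$, so $Z\subset U$. A nonzero complex polynomial vanishes only on a null set of real parameters, which completes the proof. ∎

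*Proof of Proposition 2.2.* Let $W$ be a smooth projective toric variety whose fan refines the normal fans of $P$ and $-P$. Let $L$ and $L'$ be the globally generated line bundles with polytopes $P$ and $-P$. The sections of $L$, $L'$ and $L\otimes L'$ are the Laurent polynomials with exponents in $P$, $-P$ and $P-P$, respectively. Let $\bar Z\subset W$ be the zero scheme of the sections $f$ of $L$ and $f^\#$ of $L'$. Each component of $\bar Z$ has codimension at most two.

We first show that no component lies in the boundary of the torus. Consider the orbit of a nonzero cone of the fan, and an integer vector $w$ in the relative interior of that cone. By (R1), the two sections restrict on this orbit to $f_w$ and $(f^\#)_w$, up to monomial factors, and neither restriction is zero.

- On an orbit of codimension one, (R3) shows that their common zeros have codimension at least two in the orbit.
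- On an orbit of codimension at least two, their common zeros form a proper closed subset.

So $\bar Z$ meets the boundary in codimension at least three in $W$.

Together with (R2), this shows that $\bar Z$ is supported on the closure of $Z$, has pure codimension two, and is generically reduced. It is a local complete intersection, so it has no embedded components. Hence it is reduced, and a section vanishing on $Z$ lies in its ideal sheaf $\mathcal I$. The Koszul sequence
$$0\to(L\otimes L')^{-1}\to L^{-1}\oplus L'^{-1}\xrightarrow{(f,\,f^\#)}\mathcal I\to0\tag{A.2}$$
is exact.

For (a), tensor (A.2) with $L$. The first term becomes $L'^{-1}$, and $H^1(L'^{-1})=0$ because $\dim(-P)=d\ge2$. The last map is therefore onto on global sections. This gives
$$g=\alpha f+hf^\#,$$
with $\alpha\in\mathbf C$ and $h$ a Laurent polynomial. If $h=0$, then $y=\alpha x$.

Suppose $h\ne0$. Newton polytopes add under multiplication, and $hf^\#=g-\alpha f$ has exponents in $P$. Hence every exponent $c$ of $h$ satisfies $c-P\subset P$. Comparing volumes gives $c-P=P$. Thus $P$ is symmetric, and the uniqueness of $c$ shows that $h=\beta z^c$. Therefore $y=\alpha x+\beta\tilde x$.

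For (b), tensor (A.2) with $L\otimes L'$. The first term becomes $\mathcal O_W$, and $H^1(\mathcal O_W)=0$ by toric vanishing with $Q$ a point. Hence $g\in f\,H^0(L')+f^\#H^0(L)$, as claimed. ∎
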